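# Failure Sets and Iteration Bounds for the Lin–Fukushima Regularization of Stochastic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Fukushima proved that their regularization method for stochastic programs with complementarity constraints has S-stationary accumulation points, under boundedness assumptions and a constraint qualification. We study how far this theorem can be improved when the data are linear and the upper-level feasible region is bounded.

First, the probability vectors for which the method can fail form a semialgebraic set, and every semialgebraic subset of the open probability simplex occurs. This remains true when the problem reduces to a linear program independent of the probabilities and the offending iterates are strict local minimizers.

Second, for $L,D\ge2$ we construct an instance with $L$ scenarios and $(L-1)D+4$ lower-level variables on which every run satisfies the assumptions of the theorem and converges to the unique solution. Yet strict local minimizers stay at distance at least one from that solution during $D^{L-1}$ halvings of the regularization parameter. For $D\ge L$, an upper bound for all rational instances matches this up to the constant in the exponent.

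**Key Words.** stochastic mathematical program with equilibrium constraints, regularization, S-stationarity, semialgebraic set, lower bound.

**AMS Subject classification.** 90C33, 90C15, 90C60, 14P10

## 1 Introduction

Stochastic mathematical programs with equilibrium constraints describe decisions that must respect an equilibrium with random data; see [11, 13] for models and methods. We consider the here-and-now model with $L$ scenarios:

$$\begin{array}{ll}\text{minimize}& f(x,y)+\sum_{\ell=1}^L p_\ell d^Tz_\ell\\ \text{subject to}& g(x,y)\le0,\quad h(x,y)=0,\\ &0\le y\perp w_\ell+z_\ell\ge0,\quad z_\ell\ge0,\quad \ell=1,\dots,L,\end{array}\tag{1.1}$$

where $x\in\Re^n$, $y\in\Re^m$ and $w_\ell:=N_\ell x+M_\ell y+q_\ell$. The vector $d$ is positive, $z_\ell$ is a recourse variable, and $p$ belongs to the open simplex $\Delta:=\{p\in\Re^L\mid p>0,\ \sum_\ell p_\ell=1\}$.

Lin and Fukushima [12] regularize the dual of the recourse problem with a parameter $\epsilon$ and compute stationary points of the resulting smooth programs as $\epsilon\to0$. Accumulation points are feasible if the regularized recourse values stay bounded. They are S-stationary if, in addition, one dual variable per scenario stays bounded and the upper-level constraints satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ).

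Relaxation and penalty methods for complementarity constraints are known to need extra assumptions to reach S-stationary points [9, 10, 15, 18]. Those deterministic results leave open two questions about the stochastic method. For which distributions can it fail? When it cannot fail, how does the number of scenarios affect the time it needs? We answer both for linear data and a bounded upper-level region.

We show that the possible sets of bad probability vectors are exactly the semialgebraic subsets of $\Delta$ (Theorem 3.1). We then show that $D^{L-1}$ halvings of $\epsilon$ may be needed with $m=(L-1)D+4$, even when every run satisfies the assumptions of [12] (Theorem 4.1). Conversely, for a rational instance of total dimension $\nu$ with entries of bit length $\tau$, $\tau\nu^{O(L)}$ halvings bring every stationary point within $2^{-\tau}$ of a possible accumulation point (Theorem 4.2). The negative results concern the worst run that the method permits, and that run consists of strict local minimizers lying on a continuous curve.

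Several ingredients have predecessors. Theorem 3.1 is a universality theorem in the sense of Mnëv [14]. A related result of Ahmadi and Zhang [1] represents interiors of spectrahedra by local minimizers of cubics. We use the classical idea of realizing polynomials through symmetric linear pencils (see [8]), and a quadratic form for the positive part adapted from Fearnley, Goldberg, Hollender and Savani [6]. Doubly exponentially small numbers are traditionally obtained by repeated squaring [4, 16], whereas here one scenario produces a $D$th power. The upper bound adapts the treatment of few quadratic equations by Barvinok [2] and Grigoriev and Pasechnik [7].

We write $w[i]$ for the $i$th element of $w$, $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. Maxima of vectors are componentwise, $w^+:=\max(w,0)$ and $w^-:=\max(-w,0)$. A set is semialgebraic if it is a finite union of sets, each defined by finitely many strict or weak polynomial inequalities.

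## 2 Preliminaries and Basic Construction

Let $X:=\{(x,y)\mid g(x,y)\le0,\ h(x,y)=0,\ y\ge0\}$. An instance of (1.1) is *linear* if $f,g,h$ are affine and $X$ is nonempty and bounded. We identify $(x,y)$ with the point $(x,y,z_1,\dots,z_L)$ given by $z_\ell=w_\ell^-$.

**Definition 2.1** A feasible point of (1.1) is *B-stationary* if the tangent cone of the feasible region contains no first-order descent direction. It is *S-stationary* if it is a Karush–Kuhn–Tucker point of the program obtained by deleting the orthogonality conditions and imposing $y[i]=0$ where $(w_\ell+z_\ell)[i]$ is positive at the point, and $(w_\ell+z_\ell)[i]=0$ where $y[i]$ is positive at the point.

S-stationarity implies B-stationarity [17]. The regularized recourse function of [12] is

$$Q_\ell^\epsilon(x,y):=\max\Big\{-(u+ty)^Tw_\ell-\frac\epsilon2(t^2+\|u\|^2)\ \Big|\ u+ty\le d,\ u\ge0,\ t\le0\Big\}.\tag{2.1}$$

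It is nonnegative, and its maximizer is denoted by $(u_\ell,t_\ell)$. The regularized problem is

$$\text{minimize}\quad\Phi_\epsilon(x,y):=f(x,y)+\sum_\ell p_\ell Q^\epsilon_\ell(x,y)\quad\text{over }X.\tag{2.2}$$

A *run* of the method is a sequence of stationary points $(x^k,y^k)$ of (2.2) with parameters $\epsilon_k$ decreasing to zero. We recall the convergence theorem for comparison. Our proofs do not use it.

**Theorem 2.1** [12] *If the values $Q_\ell^{\epsilon_k}(x^k,y^k)$ are bounded along a run, every accumulation point is feasible. If the corresponding $t_\ell^k$ are also bounded and the system defining $X$ satisfies the MFCQ at that point, the point is S-stationary.*

**Lemma 2.1** *The function $Q_\ell^\epsilon$ is continuously differentiable on $\{y\ge0\}$. The number $s_\ell:=-t_\ell$ is the unique nonnegative solution of*

$$\epsilon s_\ell=(y^T\hat w_\ell)^+,\qquad \hat w_\ell:=\max\big(w_\ell,\,-\epsilon(d+s_\ell y)\big).\tag{2.3}$$

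*Moreover, $u_\ell=\hat w_\ell^-/\epsilon$ and*

$$\nabla Q_\ell^\epsilon=\begin{pmatrix}N_\ell^T(s_\ell y-u_\ell)\\ M_\ell^T(s_\ell y-u_\ell)+s_\ell\hat w_\ell\end{pmatrix}.\tag{2.4}$$

*Proof:* Put $s=-t$ and maximize (2.1) over $0\le u\le d+sy$. This gives

$$Q_\ell^\epsilon=\max_{s\ge0}\Big\{sy^Tw_\ell-\frac\epsilon2s^2+\frac{\|w_\ell^-\|^2-\|(w_\ell+\epsilon d+\epsilon sy)^-\|^2}{2\epsilon}\Big\}.$$

The expression in braces is continuously differentiable, and it is strongly concave in $s$. Its optimality condition is (2.3), and Danskin's theorem [5] gives (2.4). ∎

Formula (2.14) in the report version of [12] has $w_\ell$ in place of $\hat w_\ell$. The formulas agree when $u+ty\le d$ is inactive. We use (2.4) throughout.

We now introduce the family that contains all our examples. Its data are symmetric matrices $B_\ell\in\Re^{r\times r}$, matrices $F_\ell\in\Re^{J\times r}$ and vectors $a_\ell,b,c\in\Re^r$. Define quadratic forms on $\Re\times\Re^r$ by

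$$G_\ell(\sigma,\xi):=\sigma^2+\sigma a_\ell^T\xi+\xi^TB_\ell\xi .$$

We assume:

**(A1)** The entries of $B_\ell,a_\ell,b,c$ have absolute value at most $1/10$, and the columns of $F_\ell$ have 1-norm at most $1/10$.

**(A2)** For some $\mu>0$ with $\mu\ge3\|c\|^2$, we have $\mu\|v\|^2\le G_\ell(v)\le2\|v\|^2$ for all $v$ and $\ell$.

Let $n=1$, $y=(y_0,\xi,\bar y)\in\Re\times\Re^r\times\Re^J$ and $\sigma:=x+y_0+e^T\xi$. Take $d=e$ and

$$\begin{gathered}f=-\sigma-b^T\xi+2e^T\bar y,\qquad X=\{x\ge0,\ y\ge0,\ 4e^T\xi\le\sigma,\ \sigma+e^T\bar y\le1\},\\ w_\ell=\begin{pmatrix}\sigma+x\\ (\sigma+x)e+\sigma a_\ell+B_\ell\xi+xc\\ -F_\ell\xi\end{pmatrix}.\end{gathered}\tag{2.5}$$

This is a linear instance. The inequalities defining $X$ can be satisfied strictly, so the MFCQ holds everywhere on $X$.

By (A1), the first $1+r$ elements of $w_\ell$ lie between $0.8(\sigma+x)$ and $1.2(\sigma+x)$ on $X$. Feasibility therefore forces $y_0=0$ and $\xi=0$, and then no recourse is needed. For every $p$, problem (1.1) reduces to

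$$\text{minimize}\quad -x+2e^T\bar y\quad\text{subject to}\quad x\ge0,\ \bar y\ge0,\ x+e^T\bar y\le1.\tag{2.6}$$

Its unique solution is $(x,y)=(1,0)$. This point is S-stationary, since the program in Definition 2.1 retains the constraints $y_0=0$ and $\xi=0$ there. The origin is feasible but not B-stationary, since $x$ can be increased.

Let $H_\epsilon(\alpha):=\max_{0\le u\le1}(u\alpha-\epsilon u^2/2)$ and

$$\psi_\epsilon(\xi):=-b^T\xi+\sum_\ell p_\ell\sum_jH_\epsilon\big((F_\ell\xi)[j]\big).$$

This function is convex, and its partial derivatives have absolute value at most $1/5$. On the face $\bar y=0$ of $X$, Lemma 2.1 and its proof give $s_\ell=\pi_\ell/\epsilon$ and

$$\Phi_\epsilon=-\sigma+\frac1{2\epsilon}\sum_\ell p_\ell\pi_\ell^2+\psi_\epsilon(\xi),\qquad \pi_\ell:=y^Tw_\ell=G_\ell(\sigma,\xi)-x^2+xc^T\xi.\tag{2.7}$$

Setting $x=0$ leads to

$$\Psi_\epsilon(\sigma,\xi):=-\sigma+\frac1{2\epsilon}\sum_\ell p_\ell G_\ell(\sigma,\xi)^2+\psi_\epsilon(\xi).$$

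By (A2), $\Psi_\epsilon$ is strictly convex and coercive. Let $(\sigma_\epsilon,\xi_\epsilon)$ be its minimizer over the cone $\mathcal C:=\{\xi\ge0,\ 4e^T\xi\le\sigma\}$, and put $y_\epsilon:=(\sigma_\epsilon-e^T\xi_\epsilon,\xi_\epsilon,0)$. The next lemma shows that the sign of $c^T\xi_\epsilon$ controls the method.

**Lemma 2.2** *Assume (A1) and (A2), and let $0<\epsilon\le1$.*

(i) *The curve $y_\epsilon$ is continuous, and $\epsilon/3\le\sigma_\epsilon^3\le2\epsilon/3$.*

(ii) *Every stationary point of (2.2) satisfies $\bar y=0$ and $\sum_\ell p_\ell Q_\ell^\epsilon<2$.*

(iii) *If $c^T\xi_\epsilon>0$, then $(0,y_\epsilon)$ is a strict local minimizer of (2.2).*

(iv) *If $c^T\xi_\epsilon<0$, then every stationary point satisfies $1-x=e^Ty\le\epsilon$ and $|t_\ell|\le2$ for all $\ell$.*

*Proof:* (i) On $\mathcal C$ we have

$$|G_\ell-\sigma^2|\le\sigma^2/32,\qquad|\xi^T\nabla\psi_\epsilon|\le\sigma/20.\tag{2.8}$$

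The minimizer is nonzero, since $\partial\Psi_\epsilon/\partial\sigma=-1$ at the origin. Differentiating along its ray gives $\sigma-\xi^T\nabla\psi_\epsilon=2\sum_\ell p_\ell G_\ell^2/\epsilon$, and (2.8) yields the bounds. Continuity follows from boundedness and uniqueness. We also obtain $G_\ell(\sigma_\epsilon,\xi_\epsilon)<1$.

(ii) Scaling $(x,y_0,\xi)$ down preserves membership in $X$, and $w_\ell$ is linear in these variables. The first $1+r$ elements of $\hat w_\ell$ are nonnegative. Stationarity and (2.4) therefore give

$$\sum_\ell p_\ell\Big(Q_\ell^\epsilon+\frac\epsilon2(s_\ell^2+\|u_\ell\|^2)\Big)=\sum_\ell p_\ell(s_\ell y-u_\ell)^Tw_\ell\le\sigma+b^T\xi<2.$$

Since $\hat w_\ell\ge-\epsilon u_\ell$, each partial derivative of $\Phi_\epsilon$ with respect to $\bar y$ is at least $2-\sum_\ell p_\ell\epsilon s_\ell\|u_\ell\|>0$. Hence $\bar y=0$.

(iii) Write $S:=\sum_\ell p_\ell s_\ell$ and use the coordinates $(x,\sigma,\xi,\bar y)$. Near $(0,y_\epsilon)$, the set $X$ coincides with $\Re_+\times\mathcal C\times\Re^J_+$. At this point the derivative in $x$ is $Sc^T\xi_\epsilon>0$, and the derivatives in $\bar y$ are at least $2-\epsilon S>0$. Thus $\Phi_\epsilon\ge\Psi_\epsilon(\sigma,\xi)+\gamma(x+e^T\bar y)$ nearby for some $\gamma>0$, which proves the claim.

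(iv) Consider a stationary point. By (ii) we may use (2.7). In the original coordinates $(x,y_0,\xi)$, (A1) gives

$$\frac{\partial\pi_\ell}{\partial y_0}\ge1.7\sigma,\qquad\frac{\partial\pi_\ell}{\partial\xi[i]}\ge1.7\sigma,\qquad\frac{\partial\pi_\ell}{\partial x}\le2.2(\sigma-x).$$

If $y\ne0$, we can decrease an element of $\xi$, or decrease $y_0$ when $\xi=0$. Hence $1.7S\sigma\le1.2$, so that

$$y\ne0\ \Longrightarrow\ S\sigma\le3/4.\tag{2.9}$$

Also, $0.8(\sigma^2-x^2)\le\epsilon s_\ell\le1.2(\sigma^2-x^2)$. If $\sigma=1$, these inequalities and (2.9) give the assertion. It remains to show that $\sigma<1$ implies $c^T\xi_\epsilon\ge0$.

If $\sigma<1$, we can increase $x$, and so $2.2S(\sigma-x)\ge1$. By (2.9), $\sigma-x>\sigma/2$, and hence $y_0>0$. In the coordinates $x$ and $v:=(\sigma,\xi)$, the face $\bar y=0$ is therefore locally $\Re_+\times\mathcal C$. Stationarity in $x$ gives $c^T\xi\ge2x$, with equality if $x>0$. If $x=0$, stationarity in $v$ shows that $v$ equals $v_\epsilon:=(\sigma_\epsilon,\xi_\epsilon)$, and we are done.

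Let $x>0$. Then $\pi_\ell=G_\ell+x^2$ and $x\le\|c\|\sigma/8$. Using $\|\nabla G_\ell\|\le5\sigma$ and $\pi_\ell\le1.2\sigma^2$, we find

$$\|\nabla_v\Phi_\epsilon-\nabla\Psi_\epsilon\|\le\frac1\epsilon\sum_\ell p_\ell\big(x^2\|\nabla G_\ell\|+x\pi_\ell\|c\|\big)\le\frac{2\|c\|x\sigma^2}{\epsilon}.$$

Every quadratic form satisfies

$$\big(G(v)\nabla G(v)-G(v')\nabla G(v')\big)^T(v-v')=\big(G(v)+G(v')\big)G(v-v')+\big(G(v)-G(v')\big)^2.$$

Adding the variational inequalities over $\mathcal C$ for $v$ and $v_\epsilon$, and using the convexity of $\psi_\epsilon$, we obtain

$$\tfrac{31}{32}\mu\sigma^2\|v-v_\epsilon\|^2\le2\|c\|x\sigma^2\|v-v_\epsilon\|.$$

Thus $\|v-v_\epsilon\|\le3\|c\|x/\mu$, and $c^T\xi_\epsilon\ge2x-3\|c\|^2x/\mu>0$. ∎

## 3 Failure Sets

Fix a linear instance except for its probabilities. Its *failure set* consists of those $p\in\Delta$ for which some run has an accumulation point that is infeasible or not S-stationary. We first encode a semialgebraic set by a strictly convex quadratic program.

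**Lemma 3.1** *Let $K\subseteq\Delta$ be semialgebraic. There are symmetric positive definite matrices $C_1,\dots,C_L$ and vectors $\hat b,\hat c$ such that the minimizer $\xi(p,\eta)$ of*

$$\frac12\sum_\ell p_\ell\,\xi^TC_\ell\xi-\hat b^T\xi+\frac\eta2\,\xi[1]^2\quad\text{over }\xi\ge0\tag{3.1}$$

*has the following property. For each $p\in\Delta$ and all sufficiently small $\eta>0$,*

$$\hat c^T\xi(p,\eta)\ge\eta/2\ \text{ if }p\in K,\qquad\hat c^T\xi(p,\eta)\le-\eta/2\ \text{ if }p\notin K.$$

*Proof:* Write $K$ as a union over $i$ of intersections over $j$ of conditions $P_{ij}(p)\ge0$ or $P_{ij}(p)>0$. Put $\varsigma_{ij}=1$ in the first case and $\varsigma_{ij}=-1$ in the second. Since $e^Tp=1$, we may take all $P_{ij}$ homogeneous of one degree $D\ge1$. We build (3.1) in three steps.

*Step 1.* Introduce two variables with the objective $\frac12\xi[1]^2-\xi[1]+\frac12\xi[2]^2-\xi[2]$ in every scenario. With the $\eta$-term included, the minimizer satisfies $\xi[2]-\xi[1]=\eta':=\eta/(1+\eta)$.

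*Step 2.* Introduce a variable $\xi_{\mathbf i}$ for each word $\mathbf i$ of length at most $D$ over $\{1,\dots,L\}$. In scenario $\ell$, add

$$\sum_{\mathbf i}\xi_{\mathbf i}^2-\sum_{|\mathbf i|<D}\xi_{\mathbf i}\xi_{\mathbf i\ell}-\xi_\emptyset.$$

For fixed $\ell$, the pairs $(\mathbf i,\mathbf i\ell)$ form disjoint paths, so the quadratic part is positive definite.

Let $p^{\mathbf i}$ be the product of the probabilities along $\mathbf i$. The gradient of the expected objective in the new variables vanishes at $\xi_{\mathbf i}=\rho_{|\mathbf i|}p^{\mathbf i}$, provided that

$$\rho_{j-1}=2\rho_j-\|p\|^2\rho_{j+1}\quad(0\le j\le D),\qquad\rho_{D+1}=0,\quad\rho_{-1}=1.$$

Starting with $\rho_D>0$ and using $\|p\|\le1$, backward induction gives $\rho_{j-1}\ge\rho_j>0$. Rescaling gives $\rho_{-1}=1$. The resulting positive vector is the minimizer. Each $\rho_DP_{ij}(p)$ is therefore a linear form in the minimizer, with coefficients independent of $p$.

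*Step 3.* Let $\lambda$ be a linear form in the existing variables. Introduce variables $\alpha,\alpha'\ge0$ and add, in every scenario,

$$\vartheta\big((\alpha-\alpha'-\lambda)^2+2\alpha\alpha'\big)=\vartheta\big((\alpha-\lambda)^2+(\alpha'+\lambda)^2-\lambda^2\big).$$

The right side shows that positive definiteness is preserved for small $\vartheta>0$. The left side is nonnegative, and it vanishes exactly when $\alpha=\lambda^+$ and $\alpha'=\lambda^-$. Thus the old coordinates of the minimizer are unchanged, and $\lambda^+$ becomes a new coordinate.

Maxima and minima can be expressed through positive parts. After finitely many repetitions of Step 3, there is a fixed vector $\hat c$ with

$$\hat c^T\xi(p,\eta)=\max_i\min_j\big(\rho_DP_{ij}(p)+\varsigma_{ij}\eta'\big).$$

For fixed $p$ and small $\eta$, a term is at least $\eta'$ if its condition holds at $p$, and at most $-\eta'$ otherwise. Since $\eta'\ge\eta/2$ for $\eta\le1$, the lemma follows. ∎

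We can now describe all failure sets.

**Theorem 3.1** *A subset of $\Delta$ is the failure set of a linear instance with $L$ scenarios if and only if it is semialgebraic. For every semialgebraic $K\subseteq\Delta$, the instance can be chosen with $n=1$ and the following properties.*

(i) *For every $p$, the problem reduces to the linear program (2.6), the MFCQ holds on $X$, and the values $Q_\ell^{\epsilon_k}$ are bounded along every run.*

(ii) *If $p\notin K$, every run converges to the unique solution and has bounded $t_\ell^k$.*

(iii) *If $p\in K$, there is a continuous curve of strict local minimizers of (2.2), defined for all small $\epsilon$, which converges to a feasible point that is not B-stationary.*

*Proof:* By Lemma 2.1, stationarity for (2.2) is a semialgebraic condition on $(p,\epsilon,x,y)$. For fixed $p$, a point $(x,y)$ is an accumulation point of some run exactly when $(0,x,y)$ lies in the closure of the set of stationary triples with $\epsilon>0$. Feasibility and S-stationarity are also semialgebraic conditions. The Tarski–Seidenberg theorem [3] now shows that the failure set is semialgebraic.

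Conversely, take the data of Lemma 3.1. Let $\lambda_0>0$ be a lower bound for the eigenvalues of all $C_\ell$, and put $R:=\|\hat b\|/\lambda_0$. Choose $\vartheta\in(0,1]$ with $\vartheta R\|\hat c\|\le\lambda_0/4$. In (2.5), take

$$a_\ell=0,\quad \xi^TB_\ell\xi=\frac{\xi[1]^2+\vartheta\|\xi\|^2}{20},\quad F_\ell=\beta\begin{pmatrix}C_\ell^{1/2}\\-C_\ell^{1/2}\end{pmatrix},\quad b=\beta^2\hat b,\quad c=\beta\hat c.$$

For small $\beta>0$, (A1) and (A2) hold with $\mu=\vartheta/20$, and $\beta R\|C_\ell^{1/2}\|<1$ for every $\ell$. Property (i) was established in Section 2.

Fix $p$. All $G_\ell$ coincide, and we denote their value at $(\sigma_\epsilon,\xi_\epsilon)$ by $G^\epsilon$. The optimality conditions for $\Psi_\epsilon$ show that $\xi_\epsilon$ minimizes the strictly convex function

$$\frac{G^\epsilon}{\epsilon}\,\xi^TB_1\xi+\psi_\epsilon(\xi)\quad\text{over }\{\xi\ge0,\ 4e^T\xi\le\sigma_\epsilon\}.\tag{3.2}$$

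Put $\eta:=G^\epsilon/(10\beta^2)$, which is positive and tends to zero with $\epsilon$. Note that $H_\epsilon(\alpha)+H_\epsilon(-\alpha)=\alpha^2/(2\epsilon)$ for $|\alpha|\le\epsilon$. Hence, for $\zeta$ in a neighborhood of the ball of radius $R$, the value of the function (3.2) at $\epsilon\zeta$ is $\epsilon\beta^2$ times

$$\frac12\sum_\ell p_\ell\,\zeta^TC_\ell\zeta-\hat b^T\zeta+\frac\eta2\big(\zeta[1]^2+\vartheta\|\zeta\|^2\big).\tag{3.3}$$

Let $\zeta$ minimize (3.3) over the nonnegative orthant. Then $\lambda_0\|\zeta\|^2\le\hat b^T\zeta$, so $\|\zeta\|\le R$. For small $\epsilon$, Lemma 2.2(i) gives $4\epsilon e^T\zeta<\sigma_\epsilon$. Thus $\epsilon\zeta$ is a local minimizer of (3.2), and $\xi_\epsilon=\epsilon\zeta$.

Adding the variational inequalities for (3.1) and (3.3) yields $\|\zeta-\xi(p,\eta)\|\le\eta\vartheta R/\lambda_0$. Consequently,

$$|\hat c^T\zeta-\hat c^T\xi(p,\eta)|\le\eta/4.$$

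By Lemma 3.1, for all small $\epsilon$ the number $c^T\xi_\epsilon$ is positive if $p\in K$ and negative otherwise. Lemma 2.2 gives (ii) and (iii), the curve being $(0,y_\epsilon)$. ∎

For example, there is a two-scenario instance on which the method can fail only when $p_1=1/\sqrt2$. On another, it can fail for every other value of $p_1$. In both, the feasible region and the solution are independent of $p$.

## 4 Iteration Bounds

We next ask how long convergence can take when every run satisfies the assumptions of Theorem 2.1.

**Theorem 4.1** *Let $L,D\ge2$ be integers. There is a linear instance with $L$ equally likely scenarios, $n=1$, $m=(L-1)D+4$, and rational entries of bit length $O(\log L)$, with the following properties.*

(i) *Every run satisfies all assumptions of Theorem 2.1 and converges to the unique solution $(1,0)$.*

(ii) *For $2^{-D^{L-1}}\le\epsilon\le1$, problem (2.2) has a strict local minimizer $(0,y_\epsilon)$, continuous in $\epsilon$, with $e^Ty_\epsilon\le\epsilon^{1/3}$.*

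*In particular, a run with $\epsilon_k=2^{-k}$ can stay at distance at least one from the solution for all $k\le D^{L-1}$.*

*Proof:* We use (2.5) with $J=1$. The elements of $\xi$ are named $\xi_*$, $\xi_{0,D}$, and $\xi_{i,j}$ for $1\le i<L$ and $1\le j\le D$. With the abbreviation $\xi_{i,0}:=\sigma$, put

$$\gamma_i:=\sigma\xi_{i-1,D}-\sum_{j=1}^D\xi_{i,j-1}\xi_{i,j},\qquad\bar G:=\sigma^2+\frac{\|\xi\|^2}{10}-\frac{\sigma\xi_{0,D}}{50}.$$

Let $E_{\ell i}$ equal $1/i$ for $\ell\le i$, equal $-1$ for $\ell=i+1$, and vanish otherwise. The columns of this $L\times(L-1)$ Helmert matrix are orthogonal to each other and to $e$. Its rows have squared norm less than 2. Define

$$G_\ell=\bar G+\frac1{40}\sum_iE_{\ell i}\gamma_i,\quad F_\ell\xi=\frac{\xi_*}{10},\quad b^T\xi=\frac{\xi_*}{2000},\quad c^T\xi=\frac{\xi_*-\xi_{L-1,D}}{10}.$$

Condition (A1) holds by inspection. The eigenvalues of $B_\ell$ lie in $[3/40,5/40]$, and $\|a_\ell\|\le0.07$. Hence (A2) holds with $\mu=0.07$. Orthogonality gives

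$$\sum_\ell p_\ell G_\ell^2=\bar G^2+\frac1{1600}\sum_i\theta_i\gamma_i^2,\qquad\theta_i:=\frac{1+1/i}{L}.$$

Let $0<\epsilon\le1$, and evaluate all quantities at the minimizer of $\Psi_\epsilon$. Put $\lambda_i:=\theta_i\gamma_i/(320\bar G)$ for $i<L$, and $\lambda_L:=0$. Then

$$\frac{\partial\Psi_\epsilon}{\partial\xi_*}=\frac{\bar G\xi_*}{5\epsilon}+\frac{H_\epsilon'(\xi_*/10)}{10}-\frac1{2000},\qquad \frac{5\epsilon}{\bar G}\,\frac{\partial\Psi_\epsilon}{\partial\xi_{i,j}}=\xi_{i,j}-\frac{\sigma}{10}\delta_{i0}+\sum_{i'<L}\lambda_{i'}\frac{\partial\gamma_{i'}}{\partial\xi_{i,j}},$$

where $\delta_{i0}$ is the Kronecker symbol.

We first show that $4e^T\xi\le\sigma$ is inactive. The derivative with respect to a positive element of $\xi$ is nonpositive. The first formula therefore gives $\xi_*\le\epsilon/20\le\sigma/10$. On $\mathcal C$ we have $|\gamma_i|\le\bar G$ and $\|\nabla_\xi\gamma_i\|_1\le3\sigma$. Hence $|\lambda_i|\le1/(160L)$, and by the second formula the remaining elements sum to at most $\sigma/10+3\sigma/160$. Thus $e^T\xi<\sigma/4$.

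The optimality conditions now give

$$\frac{\epsilon}{420}\le\xi_*=\frac{\epsilon}{20+400\bar G}\le\frac\epsilon{20}.\tag{4.1}$$

With $\zeta_{i,j}:=\xi_{i,j}/\sigma$ and $\alpha_i:=\zeta_{i,D}$, they also give, for $1\le i<L$,

$$\begin{aligned}\alpha_0&=(1/10-\lambda_1)^+,\\ \zeta_{i,j}&=\big(\lambda_i(\zeta_{i,j-1}+\zeta_{i,j+1})\big)^+\qquad(1\le j<D),\\ \alpha_i&=(\lambda_i\zeta_{i,D-1}-\lambda_{i+1})^+,\\ \lambda_i&=\kappa_i\Big(\alpha_{i-1}-\sum_{j=1}^D\zeta_{i,j-1}\zeta_{i,j}\Big).\end{aligned}\tag{4.2}$$

Here $\kappa_i:=\theta_i\sigma^2/(320\bar G)$. By (2.8),

$$\zeta_{i,0}=1,\qquad0\le\zeta_{i,j}\le1,\qquad\frac1{400L}\le\kappa_i\le\frac1{300}.\tag{4.3}$$

We claim that every solution of (4.2)–(4.3) satisfies

$$0<\alpha_{L-1}\le1500^{-D^{L-1}}.\tag{4.4}$$

Let $i<L$. If $\lambda_i\le0$, then $\zeta_{i,j}=0$ for $1\le j<D$. Since $D\ge2$, the last equation becomes $\lambda_i=\kappa_i\alpha_{i-1}\ge0$. Therefore $0\le\lambda_i\le\alpha_{i-1}/300$ always, and $\lambda_i=0$ exactly when $\alpha_{i-1}=0$.

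The first equation now shows that $\alpha_0>0$. Suppose $\alpha_{i-1}>0$. Then $\lambda_i>0$, and $\zeta_{i,1},\dots,\zeta_{i,D-1}$ are positive in turn. If $\alpha_i$ were zero, then $\lambda_{i+1}$ would be zero, contradicting the third equation. Hence every $\alpha_i$ is positive.

For the upper bound, let $m_j:=\max_{j\le j'\le D}\zeta_{i,j'}$. Then $m_0=1$, and (4.2) gives $m_j\le2\lambda_im_{j-1}$. Thus $\alpha_i\le(\alpha_{i-1}/150)^D$. Since $\alpha_0\le1/10$, this proves (4.4).

Finally, $10c^T\xi_\epsilon=\xi_*-\sigma_\epsilon\alpha_{L-1}$. By (4.1) and (4.4), this is positive for $\epsilon\ge2^{-D^{L-1}}$, and Lemma 2.2 gives (ii).

The solutions $(\zeta,\lambda,\kappa)$ of (4.2)–(4.3) form a compact set independent of $\epsilon$, so $\alpha_{L-1}$ is bounded away from zero. As $\xi_*\le\epsilon/20$ and $\sigma_\epsilon\ge(\epsilon/3)^{1/3}$, we have $c^T\xi_\epsilon<0$ for all small $\epsilon$. Lemma 2.2 then gives (i). ∎

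We now show that this example has the worst possible order. Let $\mathcal A$ be the set of all accumulation points of all runs. Let $\nu$ be the sum of $n$, $m$, $L$ and the number of upper-level constraints.

We use the following form of quantifier elimination [3, Theorem 14.16]. Consider a formula with at most two quantifier blocks, of sizes at most $k_1,k_2\ge1$, with $l\ge1$ free variables, and with $N$ real polynomials of degree at most $\delta\ge2$. It has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $(N\delta)^{O(k_1k_2l)}$. Integer coefficients of bit length $\tau$ lead to integer coefficients of bit length $\tau(N\delta)^{O(k_1k_2l)}$.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Suppose that all data of a linear instance, including $p$, are rational with bit length at most $\tau$. If*

$$0<\epsilon\le2^{-\tau\nu^{CL}},$$

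*then every stationary point of (2.2) is within $2^{-\tau}$ of a point of $\mathcal A$ in the maximum norm.*

*Proof:* Call a number or polynomial *short* if its coefficients have bit length $\tau\nu^{O(1)}$. Let $W$ be a closed cube of the grid of width $2^{-\tau}$ that meets $X$. Its vertices are short, because those of $X$ are. Let $T$ be the set of $\epsilon\in(0,1]$ for which (2.2) has a stationary point in $W$.

We prove that $T$ contains either all or none of $(0,2^{-\tau\nu^{CL}}]$. This suffices, because in the first case some run stays in $W$, and so $W$ meets $\mathcal A$.

*Step 1: reduction to $L$ quadratic equations.* Write $v=(x,y)$. For each $(\ell,i)$, select one of the three closed ranges for $w_\ell[i]$ determined by the breakpoints $0$ and $-\epsilon(d+s_\ell y)[i]$. By Lemma 2.1, $\hat w_\ell$ and $\epsilon\nabla\Phi_\epsilon$ then become polynomials in $(\epsilon,s,v)$ that are affine in $v$.

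Write equality constraints as pairs of inequalities. By Carathéodory's theorem, stationarity means that $-\nabla\Phi_\epsilon$ lies in the cone generated by some linearly independent active normals. Select these constraints too. Their cone is described by $O(\nu)$ short linear inequalities.

Equation (2.3) takes the form

$$\Gamma_\ell:=\epsilon s_\ell-s'_\ell-y^T\hat w_\ell=0,\qquad0\le s\perp s'\ge0.$$

Since $\|\hat w_\ell\|\le\|w_\ell\|$, we may impose $\epsilon s_\ell\le R$ and $s'_\ell\le R$ for a short integer $R$. Together with $0\le s\perp s'\ge0$, these bounds define a compact set $\Theta_\epsilon$ of vectors $\theta=(s,s')$. Hence $T$ is a finite union of sets

$$T'=\{\epsilon\in(0,1]\mid\Gamma(\epsilon,\theta,v)=0\text{ for some }\theta\in\Theta_\epsilon,\ v\in\Pi(\epsilon,\theta)\}.$$

Here $\Pi=\{v\mid A(\epsilon,\theta)v\le b(\epsilon,\theta)\}\subseteq W\cap X$ has $\nu^{O(1)}$ inequalities, and $\Gamma$ has $L$ components, quadratic in $v$. After clearing denominators, all these polynomials are short and integral, of bounded degree.

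*Step 2: a short generic perturbation.* Fix $\epsilon\in T'$ and a corresponding $\theta$. Call $\beta\in\Re^{n+m}$ *exceptional* if, for some set $\mathcal I$ of linearly independent rows of $A$, the restriction of

$$\tfrac12\|\Gamma(v)\|^2-\beta^Tv\tag{4.5}$$

to $\{A_{\mathcal I}v=b_{\mathcal I}\}$ has a critical point with singular Hessian. By Sard's theorem, applied to the gradient of the restriction of $\frac12\|\Gamma\|^2$, the exceptional vectors form a null set.

For each of the $2^{\nu^{O(1)}}$ sets $\mathcal I$, the exceptional vectors are described by an existential formula with $O(\nu)$ variables and $O(\nu)$ polynomials of bounded degree. A semialgebraic null set lies in the union of the zero sets of the nonzero polynomials in any quantifier-free description. Quantifier elimination therefore yields one nonzero polynomial of degree $2^{\nu^{O(1)}}$ that vanishes at every exceptional vector.

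This polynomial is nonzero at some integer vector $\beta_0$ whose entries lie between zero and its degree. Thus $\beta_0$ is short, and $\eta\beta_0$ is exceptional for only finitely many $\eta$.

*Step 3: reduction to $O(L)$ variables.* For small $\eta>0$, let $v_\eta$ minimize (4.5) over $\Pi$ with $\beta=\eta\beta_0$. Since $\Gamma$ has a zero in the compact set $\Pi$, the vector $\mu:=\Gamma(v_\eta)\in\Re^L$ tends to zero with $\eta$. Let $\mathcal I$ be a maximal independent set of active rows. Together with a multiplier $\pi$, the point $v_\eta$ solves the square linear system

$$\sum_\ell\mu_\ell\nabla\Gamma_\ell(v)+A_{\mathcal I}^T\pi=\eta\beta_0,\qquad A_{\mathcal I}v=b_{\mathcal I}.\tag{4.6}$$

On $\ker A_{\mathcal I}$, the form $\sum_\ell\mu_\ell\nabla^2\Gamma_\ell$ differs from the nonsingular restricted Hessian of (4.5) by a form of rank at most $L$. Hence the matrix of (4.6) has nullity at most $L$.

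Apply Cramer's rule to a nonsingular submatrix of maximal order, and call the at most $L$ remaining unknowns $\chi$. We obtain $v_\eta=V/V_0$ with $V_0\neq0$. Here $V_0$ and the components of $V$ are short integer polynomials of degree $O(\nu)$ in $(\epsilon,\theta,\eta,\mu,\chi)$.

The pair $(V,V_0)$ is determined by $\beta_0$, $\mathcal I$ and the submatrix. It therefore belongs to a finite list independent of $\epsilon$ and $\theta$, and one pair occurs along a sequence $\eta\to0$. For this pair,

$$\forall\rho>0\ \ \exists(\theta,\eta,\mu,\chi):\quad\theta\in\Theta_\epsilon,\quad V_0\ne0,\quad V/V_0\in\Pi(\epsilon,\theta),\quad\|\Gamma(\epsilon,\theta,V/V_0)\|^2\le\rho.\tag{4.7}$$

Conversely, if $\epsilon\in(0,1]$ satisfies (4.7) for any pair, compactness gives $\epsilon\in T'$. Thus $T$ is a finite union of sets defined by formulas (4.7).

After clearing denominators, each formula has one free variable, quantifier blocks of sizes $1$ and at most $4L+1$, and $\nu^{O(1)}$ short polynomials of degree $O(\nu)$. It is therefore equivalent to a Boolean combination of sign conditions on univariate integer polynomials of bit length $\tau\nu^{O(L)}$. By Cauchy's root bound, no nonzero polynomial among these has a root in $(0,2^{-\tau\nu^{CL}}]$ when $C$ is large enough. Each formula has a constant truth value on this interval, which proves the claim about $T$. ∎

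For the instances of Theorem 4.1, $\mathcal A=\{(1,0)\}$ and $\tau=O(\log L)$. If $D\ge L$, then $\nu\le D^2+8\le D^4$, and so $D^{L-1}\ge\nu^{(L-1)/4}$. The exponent $CL$ in Theorem 4.2 is thus optimal up to the value of $C$.

## 5 Conclusions

Without the assumption of bounded dual variables, the Lin–Fukushima method can fail on any prescribed semialgebraic set of probability vectors, and no other failure sets occur for linear instances. Requiring strict local minimizers in the subproblems does not remove these failures. Even when every run satisfies the assumptions of the convergence theorem, the number of halvings of $\epsilon$ can be exponential in the number of scenarios. For rational linear instances and a fixed number of scenarios, polynomially many halvings bring every stationary point close to a possible accumulation point. We have not determined the best constant in the exponent of this bound.

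## References

[1] A.A. Ahmadi and J. Zhang, Complexity aspects of local minima and related notions, *Advances in Mathematics* 397 (2022) 108119.

[2] A.I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete & Computational Geometry* 10 (1993) 1–13.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin (2006).

[4] D. Bienstock, A. Del Pia and R. Hildebrand, Complexity, exactness, and rationality in polynomial optimization, *Mathematical Programming* 197 (2023) 661–692.

[5] J.M. Danskin, *The Theory of Max-Min*, Springer, New York (1967).

[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proceedings of STOC* (2024); arXiv:2311.13738.

[7] D. Grigoriev and D.V. Pasechnik, Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets, *Computational Complexity* 14 (2005) 20–52.

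[8] J.W. Helton, S.A. McCullough and V. Vinnikov, Noncommutative convexity arises from linear matrix inequalities, *Journal of Functional Analysis* 240 (2006) 105–191.

[9] X.M. Hu and D. Ralph, Convergence of a penalty method for mathematical programming with complementarity constraints, *Journal of Optimization Theory and Applications* 123 (2004) 365–390.

[10] C. Kanzow and A. Schwartz, The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, *Mathematics of Operations Research* 40 (2015) 253–275.

[11] G.H. Lin and M. Fukushima, A class of stochastic mathematical programs with complementarity constraints: Reformulations and algorithms, *Journal of Industrial and Management Optimization* 1 (2005) 99–122.

[12] G.H. Lin and M. Fukushima, Regularization method for stochastic mathematical programs with complementarity constraints, *ESAIM: Control, Optimisation and Calculus of Variations* 11 (2005) 252–265; report version: Technical Report 2003-012, Kyoto University (2003).

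[13] Y. Liu, H. Xu and J.J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, *Mathematics of Operations Research* 36 (2011) 670–694.

[14] N.E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Mathematics* 1346, Springer (1988) 527–543.

[15] A. Nurkanović, A. Pozharskiy and M. Diehl, Solving mathematical programs with complementarity constraints arising in nonsmooth optimal control, arXiv:2312.11022 (2023).

[16] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, *SIAM Journal on Optimization* 34 (2024) 977–1005.

[17] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25 (2000) 1–22.

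[18] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 11 (2001) 918–936.
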